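\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\MM}{\operatorname{MM}}
\newcommand{\Miss}{\operatorname{Miss}}
\newcommand{\Ber}{\operatorname{Ber}}

\title{The Minimax Missing Mass of\\ Differentially Private Set Union}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much mass a differentially private set union algorithm has to miss. For every envelope on the sorted item frequencies, we give a formula for the minimax missing mass that is tight up to absolute constants. One mechanism, whose only parameters are $\eps$ and $\delta$, attains it for all envelopes at once. On Zipfian data with exponent $s$ and $N$ entries, and for the usual range of privacy parameters, the rate is $(\log(\eps/\delta)/(\eps N)^2)^{(s-1)/(2s+1)}$. This improves both the worst-case upper bound and the lower bound of Dick, Joseph, and Raman (2026) by polynomial factors in $N$. When users hold at most $\Delta$ items, our bounds remain tight, apart from a factor of $O(\log\log N)$ at small $\Delta$.
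\end{abstract}

\section{Introduction}

A private analysis of words, queries, or products usually has to begin by finding out which items occur in the data. Set union formalizes this step: users hold sets of items, and a differentially private (DP) algorithm publishes part of their union. Rare items must be withheld, and a natural measure of the resulting loss is the \emph{missing mass}, the fraction of user--item pairs whose item goes unpublished.

\citet{DJR26} introduced this objective and analyzed the Weighted Gaussian Mechanism (WGM). Consider a dataset with $N$ user--item pairs and at most $\Delta$ items per user, whose $r$th largest frequency is at most $CN/r^s$. For fixed $C$ and $s>1$, their main theorem bounds the missing mass of a well-tuned WGM by $(\sqrt{\Delta}/(\eps N))^{(s-1)/s}$, up to logarithmic factors. Their lower bound has the same form without the $\sqrt\Delta$. Since $\Delta$ can be of order $N^{1/s}$, the two bounds are polynomially far apart on the Zipfian class. We show that the optimal rate lies strictly between them.

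\medskip\noindent\textbf{Our Contributions.}
First, we give a mechanism that needs no contribution bound and no knowledge of the frequency distribution. With probability one, it publishes every item whose frequency exceeds an explicit data-dependent threshold (Theorem~\ref{thm:upper}).

Next, we prove a matching lower bound (Theorem~\ref{thm:lower}). Together, these results give the minimax missing mass under \emph{every} frequency envelope, up to absolute constants, for all $\eps\le1$ and $\delta\le\eps/8$ (Corollary~\ref{cor:minimax}).

Finally, we evaluate the formula on Zipfian data, with tight dependence on $C,s,N,\eps$ and $\delta$ (Theorem~\ref{thm:zipf}). For fixed $C$ and $s$, $\delta\le 1/N$, and $\eps N\ge\ln^{s+1}(\eps/\delta)$, the minimax missing mass is
\begin{equation}\label{eq:headline}
\Theta\left(\left(\frac{\ln(\eps/\delta)}{\eps^2N^2}\right)^{\frac{s-1}{2s+1}}\right).
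\end{equation}
For $s=2$, ignoring logarithms, the earlier upper and lower bounds are $N^{-3/8}$ and $N^{-1/2}$, and the answer is $N^{-2/5}$. The theorem also shows that the factor $\sqrt\Delta$ is necessary until $\Delta$ reaches about $(\eps N)^{2/(2s+1)}$, and that larger sets cost nothing more.

\subsection{Related Work}

\textbf{DP Set Union.}
Noisy thresholding goes back to \citet{KKMN09}, the optimal rule for one item per user is due to \citet{DVGM22}, and the WGM is due to \citet{GGK20}. Later work improves the weighting of user contributions or uses several rounds \citep{CWG22,SDH23,CCEZ25}. \citet{HM26} find the optimal single-item rule under approximate R\'enyi DP, and they give a weighted extension that empirically outperforms Gaussian thresholding. The bounds of \citet{DJR26} are the best missing mass bounds that we know of.

\medskip\noindent\textbf{Data-Dependent Thresholds.}
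\citet{DR19} place a threshold above the $(\bar k+1)$st largest count, so that only $\bar k$ items are in play, and they show how to choose $\bar k$ privately. \citet{CR22} give a Gaussian version. Our mechanism builds on this idea, which is responsible for the exponent in our upper bound. What we add is a choice of threshold and noise that loses no logarithmic factor on any envelope. Private selection of contribution bounds is studied by \citet{LSZKG23}.

\medskip\noindent\textbf{Bounded Noise.}
\citet{GKM21} answer $k$ queries with optimal expected $\ell_\infty$ error. \citet{DK22} attain the same error with probability one, using independent bounded noise, when $\ln(1/\delta)\le k/\operatorname{polylog}k$. We need all values of $\delta$, as well as sparse shifts. Our noise multiplies a light-tailed product density, in the spirit of Dagan and Kur, by a truncated version of the $\ell_\infty$-norm density of \citet{HT10} and \citet{SU16}.

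\medskip\noindent\textbf{Fingerprinting.}
\citet{BUV14} derived DP lower bounds from fingerprinting codes \citep{BS98,T08}. Our score is a one-sided variant of Tardos's, analyzed by the derivative argument familiar from \citet{DSSUV15}; see also \citet{PTU24}. \citet{SU16} gain a factor $\sqrt{\log(1/\delta)}$ by duplicating users, which requires $\delta\le n^{-1-\Omega(1)}$ for $n$ users. We also use group privacy, but we place a second code inside each group. This lets the argument work up to $\delta=\Theta(1/n)$.

\section{Preliminaries}

\subsection{Notation}
A dataset $W=\{W_i\}_{i\in[n]}$ consists of finite, possibly empty, subsets of a countably infinite universe. Its \emph{total size} is $N=\sum_i|W_i|$, and the frequency $N(x)$ is the number of users holding $x$. We write $N_{(r)}$ for the $r$th largest frequency, which is $0$ for large $r$, and $|W_{(j)}|$ for the $j$th largest set size. For a sequence $a$ and a number $t$, let $a\wedge t=(\min\{a_r,t\})_{r\ge1}$. We set $z_+=\max\{z,0\}$, and an empty maximum is $0$. Asymptotic notation hides only absolute constants, unless we declare some parameters fixed.

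Throughout, $0<\eps\le1$ and $0<\delta\le\eps/8$. We define
\[
L:=\ln(\eps/\delta),\qquad T(d):=\frac{\sqrt{L\max\{d,L\}}}{\eps},\qquad T(\infty):=\infty .
\]
Thus $L>2$, $T(d)\ge T(1)=T(2)=L/\eps$, and $L/\eps\le1/\delta$.

\subsection{Differential Privacy}
Two datasets are neighbors if one is obtained from the other by deleting a user.

\begin{definition}[\citealp{DMNS06}; see \citealp{DR14}]
An algorithm $\Acal$ is \emph{$(\eps,\delta)$-DP} if $\Prob[\Acal(W)\in E]\le e^\eps\,\Prob[\Acal(W')\in E]+\delta$ for all neighbors $W,W'$ and all events $E$.
\end{definition}

Iterating the definition gives group privacy. If $W'$ is obtained from $W$ by deleting at most $m$ users, then, since $\delta/(e^\eps-1)\le e^{-L}$,
\begin{equation}\label{eq:group}
\Prob[\Acal(W)\in E]\le e^{m\eps}\left(\Prob[\Acal(W')\in E]+e^{-L}\right).
\end{equation}

\subsection{Missing Mass and Frequency Envelopes}
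We call $\Acal$ \emph{admissible} if it is $(\eps,\delta)$-DP and always satisfies $\Acal(W)\subseteq\bigcup_iW_i$. The second condition, soundness, is Assumption~1 of \citet{DJR26}. Both conditions are required on all datasets. The dataset classes below are used only to measure utility.

\begin{definition}
For $p\in[1,\infty]$, let $\Miss_p(W,S):=\|(N(x))_{x\notin S}\|_p$. The \emph{$\ell_p$ missing mass} is $\MM_p(W,S):=\Miss_p(W,S)/N$, and $\MM:=\MM_1$.
\end{definition}

A dataset is \emph{$(C,s)$-Zipfian} if $N_{(r)}\le CN/r^s$ for all $r$ \citep{DJR26}. We work with a more general constraint, modeled on the envelope classes of universal coding \citep{BGG09}.

\begin{definition}
An \emph{envelope} is a nonincreasing sequence $a$ of nonnegative integers with $a_1\ge1$ and finitely many nonzero entries. For $\Delta\in\{1,2,\dots,\infty\}$, the class $\Wcal(a,\Delta)$ contains the datasets with $N_{(r)}\le a_r$ for all $r$ and $|W_i|\le\Delta$ for all $i$.
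\end{definition}

\section{Private Set Union}

We will see that $T(r)$ is, up to constants, the frequency needed to be sure of publishing $r$ items that the same users may hold. This quantity increases with $r$, while the envelope decreases. The height at which they cross determines the missing mass.

\begin{definition}
For an envelope $a$, let $\tau(a):=\max_{r\ge1}\min\{a_r,T(r)\}$. The \emph{critical frequency} of $\Wcal(a,\Delta)$ is
\[
t(a,\Delta):=\min\{\tau(a),\,T(\Delta),\,1/\delta\}\ \ge 1 .
\]
\end{definition}

\subsection{The Adaptive Threshold Mechanism}
The mechanism uses the following noise distribution, constructed in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
For all integers $1\le d\le k$, there is a permutation-invariant distribution $\nu_{k,d}$ on $\mathbb R^k$ such that $Z\sim\nu_{k,d}$ has the following properties.
\begin{enumerate}
\item[(i)] $\|Z\|_\infty\le70\,T(d)+14(L/\eps)\ln\ln(ek/d)$ always.
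\item[(ii)] $\Prob[Z+v\in E]\le e^{\eps/2}\,\Prob[Z\in E]+\delta/4$ for all measurable $E$ and all $v\in[-1,1]^k$ with $\|v\|_2^2\le d$.
\end{enumerate}
\end{lemma}

The Adaptive Threshold Mechanism (ATM) looks for a level $t$ such that noise of magnitude $O(t)$ protects all counts above $t$. Such noise suffices if few items lie above $t$. It also suffices if all but $t$ users have small sets and the number of items above $t$ is not enormous. We measure these two possibilities by
\begin{align*}
\tau_1(W)&:=\max_{r\ge1}\min\{N_{(r)},T(r)\},\\
\tau_2(W)&:=\max\Big\{\max_{j\in[n]}\min\big\{j,T(|W_{(j)}|)\big\},\ \max_{r\ge1}\min\big\{N_{(r)},\tfrac L\eps\ln\ln(er)\big\}\Big\}.
\end{align*}
Algorithm~\ref{alg:atm} estimates both statistics and uses the smaller estimate.

\begin{algorithm}[ht]
\caption{Adaptive Threshold Mechanism}\label{alg:atm}
\textbf{Input:} Dataset $W$, privacy parameters $\eps,\delta$.
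\begin{enumerate}
\item Draw $(Z_1,Z_2)\sim\nu_{2,2}$ and set $t_i=\tau_i(W)+71L/\eps+Z_i$ for $i=1,2$. Let $t=\min\{t_1,t_2\}$ and $d=\lfloor\eps^2t^2/L\rfloor$.
\item If $t_1\le t_2$, keep all users and set $k=d$. Otherwise, discard the users with $|W_i|>d$ and set $k=\lfloor d\exp(e^{\eps t/L}-1)\rfloor$. Let $\widetilde N(x)$ be the frequency of $x$ among the users kept.
\item Let $D=\{x:\widetilde N(x)>t\}$. Give each $x\in D$ its own coordinate $Z_x$ of a fresh sample from $\nu_{k,d}$, and set $S=\{x\in D:\widetilde N(x)+Z_x>85t\}$.
\item Independently for each $i\in[n]$, with probability $\delta/2$, add all of $W_i$ to $S$.
\end{enumerate}
\textbf{Output:} $S$
\end{algorithm}

Line~4 is the folklore mechanism that reveals a few random users. The definition of DP permits it, so an exact minimax bound has to account for it, but we do not recommend it in practice. It matters only when some frequency exceeds $1/\delta$, and all of our probability-one guarantees hold without it.

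\begin{theorem}\label{thm:privacy}
The ATM is well defined (that is, $|D|\le k$ always) and admissible.
\end{theorem}

The proof is in Appendix~\ref{app:privacy}. Since the noise is bounded, an item outside $D$ could never pass the test in Line~3. Hence the dependence of $D$ on the data costs no privacy.

\subsection{Upper Bounds on Missing Mass}

\begin{theorem}\label{thm:upper}
On every dataset $W$, the ATM outputs, with probability one, every item $x$ with
\[
N(x)>170\big(\min\{\tau_1(W),\tau_2(W)\}+141L/\eps\big).
\]
In addition, it misses any given item $x$ with probability at most $e^{-\delta N(x)/2}$.
\end{theorem}

To state the consequence for envelopes, define
\[
\gamma(M,\Delta):=\max\Big\{1,\ \min\big\{1,\sqrt{L/\Delta}\big\}\cdot\ln\ln(eM)\Big\}.
\]
This factor equals $1$ once $\Delta\ge L(\ln\ln(eM))^2$, and in particular when $\Delta=\infty$.

\begin{corollary}\label{cor:upper}
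Let $a$ be an envelope with at most $M$ nonzero entries, let $W\in\Wcal(a,\Delta)$, and let $S$ be the output of the ATM. Then
\[
\E[\Miss_1(W,S)]=O\big(\gamma(M,\Delta)\,\|a\wedge t(a,\Delta)\|_1\big).
\]
If $\min\{\tau(a),T(\Delta)\}\le1/\delta$, then with probability one, for every $p\in[1,\infty]$,
\[
\Miss_p(W,S)=O\big(\gamma(M,\Delta)\,\|a\wedge t(a,\Delta)\|_p\big).
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:upper}.

\subsection{Lower Bounds on Missing Mass}
The next theorem applies even to algorithms that know $a$, $\Delta$, and the set of possible items.

\begin{theorem}\label{thm:lower}
For every envelope $a$ and every $\Delta$, there is a random dataset $W\in\Wcal(a,\Delta)$ such that, for every admissible $\Acal$ and every $p\in[1,\infty]$,
\[
\E[\Miss_p(W,\Acal(W))]=\Omega\big(\|a\wedge t(a,\Delta)\|_p\big).
\]
The total size of $W$ is nonrandom and at most $\|a\wedge t(a,\Delta)\|_1$.
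\end{theorem}

The lower bound of \citet{DJR26} treats one item at a time. Ours, proved in Appendix~\ref{app:lower}, treats blocks of items that share their users. Soundness forces an algorithm that publishes much of a block to be correlated with those users (Lemma~\ref{lem:fp}), while privacy limits this correlation (Lemma~\ref{lem:trace}). Lemma~\ref{lem:twolevel} combines the two facts, first for groups of users and then within each group. We then fill the envelope with independent blocks.

Taking $\Delta=\infty$ in Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} gives our characterization.

\begin{corollary}\label{cor:minimax}
For every envelope $a$,
\[
\inf_{\Acal\ \mathrm{admissible}}\ \sup_{W\in\Wcal(a,\infty)}\E[\Miss_1(W,\Acal(W))]=\Theta\Big(\sum_{r\ge1}\min\{a_r,\tau(a),1/\delta\}\Big).
\]
If $\tau(a)\le1/\delta$, the minimax value of $\E[\Miss_p]$ is $\Theta(\|a\wedge\tau(a)\|_p)$ for every $p\in[1,\infty]$. The ATM attains all of these bounds simultaneously.
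\end{corollary}

\section{Applying the Envelope Bounds}

\subsection{Zipfian Data}
Let $\Zcal(C,s,N,\Delta)$ be the class of $(C,s)$-Zipfian datasets with total size $N$ and at most $\Delta$ items per user. The following theorem, proved in Appendix~\ref{app:zipf}, sharpens Theorem~3.3, Corollary~3.4, and Theorem~3.5 of \citet{DJR26}.

\begin{theorem}\label{thm:zipf}
Let $s>1$, $C\ge1$, $\Delta\in\{1,2,\dots,\infty\}$, and $CN\ge2^sL/\eps$. Define
\[
\zeta:=(CN)^{\frac1{2s+1}}\Big(\frac L{\eps^2}\Big)^{\frac s{2s+1}},\qquad
t^\star:=\min\Big\{\max\Big\{\frac L\eps,\zeta\Big\},\ T(\Delta),\ \frac1\delta\Big\},
\]
\[
\Psi:=\min\left\{1,\ \min\Big\{\frac s{s-1},\ln t^\star\Big\}\,C^{1/s}\Big(\frac{t^\star}N\Big)^{\frac{s-1}s}\right\}.
\]
Then
\[
\Omega(\Psi)\ \le\ \inf_{\Acal\ \mathrm{admissible}}\ \sup_{W\in\Zcal(C,s,N,\Delta)}\E[\MM(W,\Acal(W))]\ \le\ O\big(\gamma(N,\Delta)\,\Psi\big).
\]
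In particular, the minimax missing mass is $\Theta(\Psi)$ whenever $\Delta\ge L(\ln\ln(eN))^2$. The ATM attains the upper bound, and it does so with probability one if $\delta\le1/N$.
\end{theorem}

The condition $CN\ge2^sL/\eps$ says only that a second item is allowed to reach frequency $L/\eps$. For fixed $s$, $\Delta=\infty$, and $\delta\le1/N$, the rate is
\[
\Theta\left(\min\left\{1,\ C^{\frac3{2s+1}}\Big(\frac L{\eps^2N^2}\Big)^{\frac{s-1}{2s+1}}+C^{\frac1s}\Big(\frac L{\eps N}\Big)^{\frac{s-1}s}\right\}\right).
\]
The second summand corresponds to the earlier lower bound. The first is at least as large once $C\eps N\ge L^{s+1}$, which gives \eqref{eq:headline}. The dependence on $\Delta$ stops at $\Delta=(\eps^2C^2N^2/L)^{1/(2s+1)}$, where $\sqrt{\Delta L}/\eps$ reaches $\zeta$.

For a concrete comparison, fix $C,s,\eps$ and take $\delta=N^{-2}$. The exponents of $1/N$ over the whole Zipfian class are
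\[
\underbrace{\frac{(s-1)(2s-1)}{2s^2}}_{\text{earlier upper bound}}\ <\ \underbrace{\frac{2(s-1)}{2s+1}}_{\text{Theorem~\ref{thm:zipf}}}\ <\ \underbrace{\frac{s-1}{s}}_{\text{earlier lower bound}} .
\]
In this setting, no analysis of the WGM can give \eqref{eq:headline} exactly. Suppose that $m$ users hold the same $d$ items. Whatever the contribution bound, each item has expected WGM weight at most $m/\sqrt d$, while the threshold used by \citet{DJR26} is $\Omega(L/\eps)$. Let $m$ be a small constant times $\sqrt d\,L/\eps$. By Markov's inequality and the symmetry of the noise, each item is missed with probability at least $1/4$. Now take the largest $d$ with $m(d+1)^s\le CN$, and pad the dataset with one heavy item. For large $N$, the expected missing mass is at least of order \eqref{eq:headline} with $L^2$ in place of $L$.

\subsection{Arbitrary Data}
Every dataset has $N_{(r)}\le N/r$, and $\min\{N/r,\sqrt{rL}/\eps\}\le(N/r)^{1/3}(rL/\eps^2)^{1/3}$. Hence $\tau_1(W)\le\max\{L/\eps,(NL/\eps^2)^{1/3}\}$, and Theorem~\ref{thm:upper} gives the following bound. Unlike Theorem~3.6 of \citet{DJR26}, it does not depend on the set sizes.

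\begin{corollary}
On every dataset with $N\ge1$, with probability one, the output $S$ of the ATM satisfies
\[
\MM_\infty(W,S)=O\left(\Big(\frac L{\eps^2N^2}\Big)^{1/3}+\frac L{\eps N}\right).
\]
\end{corollary}

\section{Future Directions}
Our bounds for $\Delta<L(\ln\ln(eN))^2$ differ by a factor of up to $\ln\ln(eN)$, and we have not determined the exact rate in that range. Our constants are also large, and we make no empirical claims. A numerically calibrated ATM would be worth comparing with existing mechanisms. Finally, one could ask for similar envelope characterizations of top-$k$ selection and $k$-hitting set.

\appendix

\section{A Bounded Noise Distribution}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\rho=3\sqrt{\max\{1,d/L\}}=3\eps T(d)/L$ and $w=\ln\ln(ek/d)\ge0$. We start from the even, Lipschitz probability density
\[
f(y)=\frac1I\begin{cases}(1+\rho-|y|)^2,&|y|\le\rho,\\ \exp\big(2-2e^{|y|-\rho}\big),&|y|>\rho,\end{cases}
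\]
whose normalizing constant satisfies $I\ge2\rho^3/3$. Let $Y=(Y_1,\dots,Y_k)$ have density $f^{\otimes k}$.

\emph{The score of the product density.} The function $\psi=f'/f$ is odd. We have $|\psi|=2\mu$, where $\mu(y)=1/(1+\rho-|y|)$ for $|y|\le\rho$ and $\mu(y)=e^{|y|-\rho}$ otherwise. Since $\rho\ge3$,
\[
\E\big[\mu(Y_1)^2e^{\mu(Y_1)}\big]\le\frac2I\Big(e\rho+\int_0^\infty e^{2z}\exp(2-e^z)\,dz\Big)\le\frac{3e(\rho+2)}{\rho^3}\le\frac{14}{\rho^2}.
\]
The inequality $e^z\le1+z+z^2e^{|z|}/2$ and the identity $\E[\psi(Y_1)]=0$ give $\E[e^{u\psi(Y_1)/2}]\le e^{7u^2/\rho^2}$ for $|u|\le1$. Fix $v$ as in (ii) and let $\xi(y)=\sum_jv_j\psi(y_j)$. Then $\E[e^{\pm\xi(Y)/2}]\le e^{7d/\rho^2}\le e^L$. Since $z_+\le e^{z/2}$,
\begin{equation}\label{eq:score}
\E\big[(|\xi(Y)|-6L)_+\big]\le2e^{-2L}\le Le^{-2L}.
\end{equation}

\emph{The mass of a cube.} Using $e^w=1+\ln(k/d)$,
\[
\Prob[|Y_1|>\rho+w]\le\frac3{\rho^3}\int_w^\infty e^z\exp(2-2e^z)\,dz=\frac3{2\rho^3}\Big(\frac dk\Big)^2\le\frac d{2\rho^2k}\le\frac1{18}\min\Big\{1,\frac Lk\Big\}.
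\]
Since $1-q\ge e^{-2q}$ for $q\in[0,1/2]$, it follows that $\Prob[\|Y\|_\infty\le\rho+w]\ge e^{-L/9}$.

\emph{The construction.} Define
\[
\omega(r)=\big(e^{-L(r-\rho-w)_+}-e^{-2L}\big)_+,\qquad \varphi(y)=\frac1{I'}\,f^{\otimes k}(y)\,\omega(\|y\|_\infty),
\]
where $I'$ makes $\varphi$ a probability density. By the previous step, $I'\ge(1-e^{-2L})e^{-L/9}\ge e^{-L}$. Let $b=14L/\eps$, and let $Z$ be $b$ times a sample from $\varphi$. Its law $\nu_{k,d}$ is permutation invariant. Since $\omega$ vanishes beyond $\rho+w+2$, we have $\|Z\|_\infty\le b(\rho+2+w)\le70T(d)+14(L/\eps)w$. This proves (i).

\emph{Shifting the noise.} The density $\varphi$ is Lipschitz and compactly supported. We have $\omega\le1$, $|\omega'|\le L(\omega+e^{-2L})$, and $\|v\|_\infty\le1$. Therefore the derivative of $\varphi$ along $v$ satisfies, almost everywhere,
\[
|\partial_v\varphi|\le(|\xi|+L)\varphi+\frac{Le^{-2L}}{I'}f^{\otimes k}\le7L\varphi+\frac{(|\xi|-6L)_++Le^{-2L}}{I'}f^{\otimes k}.
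\]
By \eqref{eq:score}, the last term integrates to at most $2Le^{-L}$. The Lipschitz function $F(u)=\Prob[Z+uv\in E]=\int_{E/b}\varphi(y-uv/b)\,dy$ thus satisfies
\[
F'(u)\le\frac{7LF(u)+2Le^{-L}}b=\frac\eps2F(u)+\frac\delta7
\]
for almost every $u$. Integrating gives $F(1)\le e^{\eps/2}(F(0)+\delta/7)\le e^{\eps/2}F(0)+\delta/4$, which is (ii).
\end{proof}

Since $\omega$ is nonincreasing, $\varphi$ is a mixture over $r$ of the product laws obtained by conditioning each $Y_j$ on $[-r,r]$. One can therefore draw $r$ first and then only the $|D|$ coordinates that the ATM uses, even when $k$ is very large.

\section{Privacy Analysis of the Adaptive Threshold Mechanism}\label{app:privacy}

\begin{lemma}\label{lem:stats}
\begin{enumerate}
\item[(i)] Adding a user increases each of $\tau_1$ and $\tau_2$ by an amount in $[0,1]$.
\item[(ii)] Line~1 always returns $t_i\in[\tau_i(W)+L/\eps,\ \tau_i(W)+141L/\eps]$ for $i=1,2$.
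\item[(iii)] Suppose that Lines~2 and~3 are run on $W$ with any values $t_i\ge\max\{\tau_i(W),L/\eps\}$. Then $1\le d\le k$, $|D|\le k$, at most $t$ users are discarded, and the noise in Line~3 has magnitude at most $84t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $W'$ be $W$ with one more user. Each $N_{(r)}$ increases by $0$ or $1$, which handles the two maxima over $r$. For the maximum over $j$, use $|W'_{(j+1)}|\le|W_{(j)}|\le|W'_{(j)}|$ for $j\in[n]$, together with the fact that the term $j=1$ is at most $1$.

(ii) By Lemma~\ref{lem:noise}, $|Z_i|\le70T(2)=70L/\eps$.

(iii) Since $t\ge L/\eps$, we have $2\le d\le k$, and an integer $r$ satisfies $T(r)\le t$ exactly when $r\le d$. In both branches $\ln\ln(ek/d)\le\eps t/L$, so Lemma~\ref{lem:noise} bounds the noise by $84t$.

Suppose that $r=|D|\ge1$, so that $N_{(r)}>t$. In the first branch, $\tau_1(W)\le t$ forces $T(r)\le t$, and so $r\le d=k$. In the second, $\tau_2(W)\le t$ forces $\ln\ln(er)\le\eps t/L$, and again $r\le k$. Finally, if $j\ge1$ users are discarded, then $T(|W_{(j)}|)>t\ge\tau_2(W)$, which forces $j\le t$.
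\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Lemma~\ref{lem:stats} gives $|D|\le k$. Every output item has positive frequency, so the ATM is sound.

Fix $W$, and let $W'$ have one more user. By Lemma~\ref{lem:stats}(i) and Lemma~\ref{lem:noise}, Line~1 is $(\eps/2,\delta/4)$-DP. Now fix a pair $(t_1,t_2)$ that is possible under either dataset. Since $L/\eps\ge1$, parts (i) and (ii) of Lemma~\ref{lem:stats} show that part (iii) applies to both datasets. The branch and the values $t,d,k$ depend only on $(t_1,t_2)$.

Let $D\subseteq D'$ be the candidate sets for $W$ and $W'$. Since $|D'|\le k$, the run on $W$ could assign noise coordinates to all of $D'$ and test all of these items. This would not change its output distribution, because the noise is permutation invariant and every $x\in D'\setminus D$ has $\widetilde N(x)+Z_x\le t+84t$.

Hence both runs of Line~3 apply the same function to a noisy vector of counts, indexed by $D'$ and padded with zeros to length $k$. The two count vectors differ by some $v\in\{0,1\}^k$. This $v$ has at most $d$ ones: in the first branch $k=d$, and in the second the extra user is either discarded or holds at most $d$ items. By Lemma~\ref{lem:noise}, applied to $v$ and $-v$, the two outputs satisfy the $(\eps/2,\delta/4)$-DP inequality in both directions.

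The extra user changes the law of the set added in Line~4 by at most $\delta/2$ in total variation. Basic adaptive composition \citep{DR14}, applied to the pair $W,W'$, gives $(\eps,\delta)$-DP.
\end{proof}

\section{Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:stats}(ii), an item above the stated threshold has $N(x)>170t$. By part (iii), $\widetilde N(x)>169t$ and $\widetilde N(x)+Z_x>85t$, so $x$ is output. Line~4 misses any given $x$ with probability $(1-\delta/2)^{N(x)}\le e^{-\delta N(x)/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Write $\gamma=\gamma(M,\Delta)$. We have $\tau_1(W)\le\tau(a)$ and
\[
\tau_2(W)\le\max\{T(\Delta),(L/\eps)\ln\ln(eM)\}=\gamma T(\Delta).
\]
Since $T(\Delta)\ge L/\eps$, Theorem~\ref{thm:upper} shows that every missed item has frequency $O(\gamma T(\Delta))$. It also has frequency $O(\tau(a))$. Indeed, this follows from Theorem~\ref{thm:upper} if $\tau(a)\ge L/\eps$, and otherwise $\tau(a)<T(1)$ forces $a_1\le\tau(a)$.

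Let $t'=\min\{\tau(a),T(\Delta)\}$. If the item of rank $r$ is missed, its frequency is therefore $O(\gamma\min\{a_r,t'\})$. Thus $\Miss_p(W,S)=O(\gamma\|a\wedge t'\|_p)$ with probability one. This proves both claims when $t'\le1/\delta$. Otherwise $t(a,\Delta)=1/\delta$, and
\[
\E[\Miss_1(W,S)]\le\sum_xN(x)e^{-\delta N(x)/2}\le\sum_x\min\{N(x),1/\delta\}\le\|a\wedge(1/\delta)\|_1.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Two Fingerprinting Lemmas}
For $\theta\in(0,1]$ and $b\in\{0,1\}$, define the score
\[
\sigma_\theta(b,u):=\frac{2(b-u^2)}{u(1+u)}\quad\text{for }u\in[\theta,1],\qquad \sigma_\theta(b,u):=0\quad\text{for }u\in[0,\theta).
\]
If $B\sim\Ber(u^2)$, then
\begin{equation}\label{eq:sigma}
\E[\sigma_\theta(B,u)]=0,\qquad\E[\sigma_\theta(B,u)^2]\le4,\qquad|\sigma_\theta(B,u)|\le2/\theta .
\end{equation}

\begin{lemma}\label{lem:fp}
Let $U$ be uniform on $[0,1]$ and, given $U$, let $B=(B_1,\dots,B_J)$ have independent $\Ber(U^2)$ entries. For every $F:\{0,1\}^J\to[0,1]$,
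\[
\E[F(B)]\le F(0)+J\theta^2+\sum_{j=1}^J\E[F(B)\,\sigma_\theta(B_j,U)].
\]
\end{lemma}

\begin{proof}
The polynomial $G(q)=\E[F(B)\mid U^2=q]$ satisfies $G(0)=F(0)$, $|G'|\le J$, and
\[
q(1-q)G'(q)=\E\Big[F(B)\sum_j(B_j-q)\ \Big|\ U^2=q\Big].
\]
Since $\Prob[U^2>q]=1-\sqrt q$,
\[
\E[F(B)]-F(0)=\int_0^1(1-\sqrt q)\,G'(q)\,dq\le J\theta^2+\int_\theta^12u(1-u)\,G'(u^2)\,du .
\]
Substitute the formula for $G'$ and use $\frac{2u(1-u)}{u^2(1-u^2)}=\frac2{u(1+u)}$.
\end{proof}

In the next two lemmas, $\Acal$ is an admissible algorithm for datasets on the items $[d]$, its coins are independent of all other variables, and $Y_x=\mathbf 1\{x\in\Acal(W)\}$.

\begin{lemma}\label{lem:trace}
Let $(K_x,\xi_x)$, $x\in[d]$, be independent pairs with $\E[\xi_x\mid K_x]=0$, $\E[\xi_x^2]\le16$, and $|\xi_x|\le1/\lambda$. Let $W$ be a random dataset from which at most $m$ users can be deleted to leave a dataset $W^-$ determined by $K=(K_x)_{x\in[d]}$. Then, for every $z$,
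\[
\Prob\Big[\sum_xY_x\xi_x>z\Big]\le e^{m\eps}\big(e^{16\lambda^2d-\lambda z}+e^{-L}\big).
\]
\end{lemma}

\begin{proof}
Let $Y_x^-=\mathbf 1\{x\in\Acal(W^-)\}$. Given $K$, the variables $\xi_x$ are centered, independent, and independent of $Y^-$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E\Big[\exp\Big(\lambda\sum_xY_x^-\xi_x\Big)\Big]\le\E\prod_x\big(1+\lambda^2\,\E[\xi_x^2\mid K_x]\big)\le e^{16\lambda^2d}.
\]
Markov's inequality gives $\Prob[\sum_xY^-_x\xi_x>z]\le e^{16\lambda^2d-\lambda z}$. Now apply \eqref{eq:group} conditionally on $(W,W^-,\xi)$ and average.
\end{proof}

\subsection{A Two-Level Hard Distribution}
Let $g=\lfloor L/2\rfloor$ and $h=\lfloor1/\eps\rfloor$. These are positive integers with $L/(8\eps)\le gh\le L/(2\eps)$. The dataset has $J$ groups, each group has $g$ rows, and each row is held by $h$ identical users. Independently for each item $x\in[d]$, we draw:
\begin{itemize}
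\item independent variables $U_x$ and $V_{1x},\dots,V_{Jx}$, all uniform on $[0,1]$;
\item given these, independent bits $B_{jx}\sim\Ber(U_x^2)$ and $X_{jix}\sim\Ber(V_{jx}^2)$ for $j\in[J]$ and $i\in[g]$.
\end{itemize}
Row $i$ of group $j$ contains $x$ exactly when $B_{jx}=X_{jix}=1$. The resulting dataset $W$ has $m=Jgh$ users, and $\E[N(x)]=m/9$.

\begin{lemma}\label{lem:twolevel}
If $d\ge L$, then
\[
\frac1d\sum_{x=1}^d\E[Y_x]\le\frac{272\,m}{T(d)}+96\,m\delta .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\sqrt{dL}\ge L$, $\theta_1=\sqrt{L/\Lambda}$, and $\theta_2=1/\sqrt\Lambda$. Define
\[
\alpha_{jx}=\sigma_{\theta_1}(B_{jx},U_x),\qquad\beta_{jix}=B_{jx}\,\alpha_{jx}\,\sigma_{\theta_2}(X_{jix},V_{jx}),
\]
together with the group scores $A_j=\sum_xY_x\alpha_{jx}$ and the row scores $R_{ji}=\sum_xY_x\beta_{jix}$.

\emph{Step 1: Publishing items forces large group scores.} Fix $x$ and let $F(b)=\E[Y_x\mid(B_{jx})_j=b]$. Soundness gives $F(0)=0$. Given $(B_{jx})_j$, the variable $Y_x$ is independent of $U_x$. Applying Lemma~\ref{lem:fp}, summing over $x$, and using $d\theta_1^2=\Lambda$, we get
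\begin{equation}\label{eq:outer}
\sum_x\E[Y_x]\le J\Lambda+\sum_j\E[A_j].
\end{equation}

\emph{Step 2: A group score is rarely large.} Fix $j$. We apply Lemma~\ref{lem:trace} with $\xi_x=\alpha_{jx}$, $\lambda=L/(4\Lambda)$, and $z=8\Lambda$, deleting the $gh$ users of group $j$. Here $K_x$ consists of all variables drawn for $x$ other than $B_{jx}$. The hypotheses follow from \eqref{eq:sigma} and $2/\theta_1\le4\Lambda/L$. Since $16\lambda^2d=L$ and $\lambda z=2L$, we obtain $\Prob[A_j>8\Lambda]\le2e^{-L/2}$. Define the cutoff $\chi=\min\{1,(A_j/\Lambda-8)_+\}$. Then
\begin{equation}\label{eq:chi}
\E[\chi]\le2e^{-L/2},\qquad\E[A_j]\le9\Lambda+\E[\chi A_j].
\end{equation}
Bounding $\E[\chi A_j]$ directly would cost a term of order $de^{-L/2}$, which is too large. We instead charge it to the rows, for which group privacy loses only a constant factor.

\emph{Step 3: From groups to rows.} Fix $x$ and $u\in[\theta_1,1)$. For $b\in\{0,1\}$, let $e_b=\E[\chi Y_x\mid U_x=u,B_{jx}=b]$. Since the score is centered,
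\begin{equation}\label{eq:diff}
\E[\chi Y_x\alpha_{jx}\mid U_x=u]=u^2\sigma_{\theta_1}(1,u)\,(e_1-e_0),\qquad\text{where }u^2\sigma_{\theta_1}(1,u)=2u(1-u).
\end{equation}
For $c\in\{0,1\}^g$, let
\[
F_u(c)=\E[\chi Y_x\mid U_x=u,\ B_{jx}=1,\ (X_{jix})_i=c].
\]
In the conditionings that define $F_u(0)$ and $e_0$, no user of group $j$ holds $x$. The variables of the other items, and those of the other groups for item $x$, have the same joint law under both. We can thus couple the two experiments so that they share these variables, the dataset, and the output. The two values of $A_j$ then differ by at most $\sigma_{\theta_1}(1,u)-\sigma_{\theta_1}(0,u)\le2/u$. Since $\chi$ is a $(1/\Lambda)$-Lipschitz function of $A_j$, we have $F_u(0)\le e_0+2/(u\Lambda)$.

The variables $V_{jx}$ and $(X_{jix})_i$ are independent of $(U_x,B_{jx})$, and $\chi Y_x$ depends on $V_{jx}$ only through $(X_{jix})_i$. Lemma~\ref{lem:fp}, applied to $F_u$ with $g$ bits and parameter $\theta_2$, therefore gives
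\[
e_1-e_0\le\frac2{u\Lambda}+\frac g\Lambda+\sum_{i=1}^g\E\big[\chi Y_x\,\sigma_{\theta_2}(X_{jix},V_{jx})\ \big|\ U_x=u,\ B_{jx}=1\big].
\]
Substitute this into \eqref{eq:diff}. Since $0\le2u(1-u)\le\min\{2u,1/2\}$ and $\Prob[B_{jx}=1\mid U_x=u]=u^2$,
\[
\E[\chi Y_x\alpha_{jx}\mid U_x=u]\le\frac{4+g/2}\Lambda+\sum_{i=1}^g\E[\chi Y_x\beta_{jix}\mid U_x=u].
\]
This also holds for $u<\theta_1$, where $\alpha_{jx}=\beta_{jix}=0$. We average over $u$, sum over $x$, and use $4+g/2\le3L$ to obtain
\begin{equation}\label{eq:inner}
\E[\chi A_j]\le3\Lambda+\sum_{i=1}^g\E[\chi R_{ji}].
\end{equation}

\emph{Step 4: Bounding the row scores.} Fix $i$. We apply Lemma~\ref{lem:trace} with $\xi_x=\beta_{jix}$, $\lambda=1/(4\Lambda)$, and $z=8\Lambda L$, deleting the $h$ copies of row $i$ of group $j$. Now $K_x$ consists of all variables drawn for $x$ other than $X_{jix}$. By \eqref{eq:sigma}, $\E[\xi_x\mid K_x]=0$, $\E[\xi_x^2]\le16$, and $|\xi_x|\le4/(\theta_1\theta_2)\le4\Lambda$. Since $16\lambda^2d=1/L$, $\lambda z=2L$, and $h\eps\le1$, the event $E=\{R_{ji}>8\Lambda L\}$ has probability at most $6e^{-L}$.

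The sum $H=\sum_x|\beta_{jix}|$ has independent terms, so $\E[H]\le4d$ and $\operatorname{Var}(H)\le16d$. Also $\chi R_{ji}\le8\Lambda L\chi+H\mathbf 1_E$. By Cauchy--Schwarz and \eqref{eq:chi},
\begin{align*}
\E[\chi R_{ji}]&\le8\Lambda L\,\E[\chi]+\E[H]\,\Prob[E]+\sqrt{\operatorname{Var}(H)\,\Prob[E]}\\
&\le16\Lambda Le^{-L/2}+24de^{-L}+10\sqrt d\,e^{-L/2}.
\end{align*}
Summing over the $g\le L/2$ rows gives
\[
\sum_{i=1}^g\E[\chi R_{ji}]\le\big(8L^2+5\sqrt L\big)e^{-L/2}\Lambda+12dLe^{-L}\le21\Lambda+12dLe^{-L}.
\]
Together with \eqref{eq:outer}, \eqref{eq:chi}, and \eqref{eq:inner}, this yields $\sum_x\E[Y_x]\le J(34\Lambda+12dLe^{-L})$. The lemma follows from $J\le8\eps m/L$, $T(d)=\Lambda/\eps$, and $e^{-L}=\delta/\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We first build a single block.

\begin{lemma}\label{lem:block}
There is an absolute constant $c>0$ with the following property. For all positive integers $d,m$ with $m\le\min\{T(d),1/\delta\}$, there is a random dataset $W$ on the items $[d]$, with at most $m$ users and nonrandom total size, such that $\E[\Miss_1(W,\Acal(W))]\ge cdm$ for every admissible $\Acal$.
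\end{lemma}

\begin{proof}
Let $c_0=12000$ and $J=\lfloor m/(c_0gh)\rfloor$.

If $J=0$, we use the single-item argument of \citet{DJR26}. Take $\min\{m,gh\}\ge m/c_0$ users, each holding all of $[d]$. Comparing with the empty dataset in \eqref{eq:group} shows that each item is output with probability at most $e^{gh\eps-L}\le e^{-L/2}\le1/2$. Hence $\E[\Miss_1]\ge dm/(2c_0)$.

If $J\ge1$, then $T(d)\ge m\ge c_0gh\ge2L/\eps$, so $d\ge4L$. Thus $d'=\lfloor d/2\rfloor$ satisfies $d'\ge d/3\ge L$ and $T(d')\ge T(d)/2\ge m/2$. Take the two-level dataset on $[d']$ with $m'=Jgh\in[m/(2c_0),m/c_0]$ users. For each $x\in[d']$, give the item $x+d'$ to every user who lacks $x$. The total size is now exactly $d'm'$.

The extra items are added user by user. Hence the procedure that adds them, runs $\Acal$, and intersects the output with $[d']$ is admissible for datasets on $[d']$. By Lemma~\ref{lem:twolevel}, the average of $\E[Y_x]$ over $x\in[d']$ is at most $(544+96)/c_0\le1/18$. Since $N(x)\le m'$,
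\[
\E[\Miss_1]\ge\sum_{x\in[d']}\big(\E[N(x)]-m'\,\E[Y_x]\big)\ge\frac{d'm'}{18}\ge\frac{dm}{108c_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=t(a,\Delta)$, let $r^\star$ attain the maximum defining $\tau(a)$, and set $d=\min\{r^\star,\Delta\}$. Then $a_d\ge t$ and $\min\{T(d),1/\delta\}\ge t$. For $j\ge1$, put $m_j=\lfloor\min\{a_{jd},t\}\rfloor$. For each $j$ with $m_j\ge1$, draw an independent dataset from Lemma~\ref{lem:block} with parameters $(d,m_j)$, on the items $(j-1)d+1,\dots,jd$. Let $W$ consist of the users of all these blocks.

Every user holds at most $d\le\Delta$ items. An item $r$ in block $j$ has frequency at most $m_j\le\min\{a_r,t\}$. Hence $W\in\Wcal(a,\Delta)$, and its total size is nonrandom and at most $\|a\wedge t\|_1$.

Condition on all blocks other than $j$. Appending these blocks to an input, running $\Acal$, and keeping only the items of block $j$ is an admissible procedure. So the expected total frequency missed in block $j$ is at least $cdm_j$. Let $\bar m$ be the sequence that repeats each $m_j$ exactly $d$ times. Neither taking the expectation of a random vector nor averaging its entries within blocks increases its expected $\ell_p$ norm. Therefore
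\[
\E[\Miss_p(W,\Acal(W))]\ge c\,\|\bar m\|_p .
\]
Finally, $\min\{a_{jd},t\}\le2m_j$ for all $j$, because this minimum is either $0$ or at least $1$. Thus the first $d$ entries of $a\wedge t$ are at most $2m_1$, and the entries with $jd<r\le(j+1)d$ are at most $2m_j$. The triangle inequality gives $\|a\wedge t\|_p\le4\|\bar m\|_p$.
\end{proof}

\section{The Zipfian Rate}\label{app:zipf}

\begin{lemma}\label{lem:count}
Let $s>1$, $Q\ge t\ge2$, and $a_r=\lfloor Q/r^s\rfloor$. Then
\[
\|a\wedge t\|_1=\Theta\Big(\min\Big\{\frac s{s-1},\ln t\Big\}\,Q^{1/s}\,t^{(s-1)/s}\Big).
\]
\end{lemma}

\begin{proof}
For each integer $j\ge1$, exactly $\lfloor(Q/j)^{1/s}\rfloor$ entries of $a$ are at least $j$. Since $Q\ge t$, it follows that
\[
\frac12\sum_{j=1}^{\lfloor t\rfloor}(Q/j)^{1/s}\le\|a\wedge t\|_1\le\sum_{j=1}^{\lceil t\rceil}(Q/j)^{1/s}.
\]
Let $I=\int_1^ty^{-1/s}\,dy\ge\ln2$. Both sums lie between $Q^{1/s}I$ and $Q^{1/s}(I+2)\le4Q^{1/s}I$. With $\eta=(s-1)/s$, we have $I=t^\eta(1-e^{-\eta\ln t})/\eta=\Theta(t^\eta\min\{1/\eta,\ln t\})$.
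\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zipf}]
Let $Q=CN/2^s\ge L/\eps$. Since $L>2$,
\[
\zeta^{2s+1}=Q\,(2L/\eps^2)^s\le Q\,(L/\eps)^{2s}\le Q^{2s+1}.
\]
Hence $\zeta\le Q$ and $2\le L/\eps\le t^\star\le Q$.

\emph{Upper bound.} Let $a_r=\lfloor CN/r^s\rfloor$ for $r\le N$, and $a_r=0$ for $r>N$. Then $\Zcal(C,s,N,\Delta)\subseteq\Wcal(a,\Delta)$. For every $r$,
\[
\min\Big\{\frac{CN}{r^s},\frac{\sqrt{rL}}\eps\Big\}\le\Big(\frac{CN}{r^s}\Big)^{\frac1{2s+1}}\Big(\frac{\sqrt{rL}}\eps\Big)^{\frac{2s}{2s+1}}=\zeta .
\]
So $\tau(a)\le\max\{L/\eps,\zeta\}$ and $t(a,\Delta)\le t^\star$. Corollary~\ref{cor:upper}, Lemma~\ref{lem:count}, and the trivial bound $\MM\le1$ give $\E[\MM]=O(\gamma(N,\Delta)\Psi)$. If $t^\star<1/\delta$, then Corollary~\ref{cor:upper} gives this bound with probability one. If $t^\star=1/\delta\ge N$, then $\Psi=\Omega(1)$ and the bound holds trivially.

\emph{Lower bound.} Now let $a_r=\lfloor Q/r^s\rfloor$. The term $r=1$ gives $\tau(a)\ge L/(2\eps)$. If $\zeta\ge L/\eps$, consider
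\[
r=\big\lfloor(Q/\zeta)^{1/s}\big\rfloor=\big\lfloor\eps^2\zeta^2/(2L)\big\rfloor\ge1 .
\]
Then $a_r\ge\lfloor\zeta\rfloor\ge\zeta/2$. Also $r\ge\eps^2\zeta^2/(4L)$, so $T(r)\ge\zeta/2$. In all cases, therefore, $t(a,\Delta)\ge t^\star/2$. Write $\Phi(a)=\|a\wedge t(a,\Delta)\|_1$. Lemma~\ref{lem:count} and $Q^{1/s}=(CN)^{1/s}/2$ give $\Phi(a)=\Omega(N\Psi)$.

It remains to make the total size exactly $N$. Starting from $a$, repeatedly subtract $1$ from the last nonzero entry, and stop at the first envelope $a'$ with $\Phi(a')\le N$. The process stops because $\Phi(1,0,0,\dots)=1$. Each step lowers the critical frequency by at most $1$ and leaves it at least $1$. Hence the values of $\Phi$ before and after a step satisfy $\Phi_{\mathrm{before}}\le2\Phi_{\mathrm{after}}+1\le3\Phi_{\mathrm{after}}$. It follows that
\[
\Phi(a')\ge\min\{\Phi(a),N/3\}=\Omega(N\Psi).
\]

Take the random dataset of Theorem~\ref{thm:lower} for $(a',\Delta)$. Its total size is a fixed number $N'\le N$. Add $N-N'$ users who all hold the same single new item, and call the result $W$. This dataset has total size $N$, its largest frequency is at most $N\le CN$, and for $r\ge1$,
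\[
N_{(r+1)}\le a_r\le\frac{CN}{(2r)^s}\le\frac{CN}{(r+1)^s}.
\]
Thus $W\in\Zcal(C,s,N,\Delta)$. The added users are nonrandom, so adding them, running an admissible $\Acal$, and removing the new item from the output is again admissible. Theorem~\ref{thm:lower} now gives $\E[\MM(W,\Acal(W))]=\Omega(\Phi(a')/N)=\Omega(\Psi)$. For each $\Acal$, some dataset in the support of $W$ has at least this expected missing mass.
\end{proof}

\end{document}
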